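# The Exact Value of Memory in Nonmonotone Projected Gradient Methods for Cardinality-Constrained Index Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A tracking portfolio is usually allowed only a limited number of assets, and nonmonotone projected gradient (NPG) methods are a popular way to compute one. Such methods remember $M$ earlier iterates and may move uphill, which is believed to yield better portfolios. In this paper we ask how much this freedom is worth. We measure a method by the number $r$ of assets it needs in order to track as well as the globally optimal portfolio of $s$ assets, on every instance with condition number $\kappa$. For projected gradient methods with memory $M$, we show that the exact requirement is
$$r\ \ge\ \Big(\kappa+\frac{\kappa-1}{M+2}\Big)s .$$
It is attained by stepping from a linearly weighted moving average of the iterates, and no choice of stepsizes or momentum does better. In contrast, any such method that never exceeds its initial tracking error needs more than $(2\kappa-3/2)s$ assets, whatever its memory. This applies to the NPG method of Xu, Lu and Xu, for which we show that $r>(2\kappa-1)s$ suffices under suitable parameters. For sparse least squares, our scheme also improves the factor $2\kappa-1$ of Liu and Barber.

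## 1 Introduction

The goal of index tracking is to reproduce the returns of a market index with a portfolio of its constituents. Holding all of them is costly, so managers restrict the number of positions (see, for example, [4]). In this paper we study the model of Xu, Lu and Xu [17],
$$\min_{x\in\Delta^u_r}\ TE(x):=\|y-Rx\|^2/T, \tag{1.1}$$
where
$$\Delta^u_r:=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^n x_i=1,\ \ \|x\|_0\le r,\ \ 0\le x_i\le u\ \ \forall i\Big\}.$$
The vector $y\in\mathbb R^T$ and the matrix $R\in\mathbb R^{T\times n}$ hold the returns of the index and of its constituents over $T$ periods. The number of nonzero weights is $\|x\|_0$, and $u$ caps each weight.

Problem (1.1) is NP-hard, but projection onto $\Delta_r^u$ is easy. Kyrillidis et al. [13] computed the projection for $u=1$ and gave recovery guarantees under a restricted isometry property. Xu, Lu and Xu [17] found a closed form for every $u$. Beck and Hallak [5] studied projections and optimality conditions on general sparse symmetric sets.

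Global guarantees in sparse optimization usually compare an $r$-sparse output with the best $s$-sparse vector, where $r/s$ depends on a restricted condition number $\kappa=L/\mu$. With no constraint other than sparsity, Jain et al. [12] showed that $r/s=O(\kappa^2)$ suffices for iterative hard thresholding. Liu and Barber [16] proved that the exact factor for stepsize $1/L$ is $\kappa^2$. They also designed thresholding operators with factor $2\kappa-1$, and proved that no operator does better at that stepsize. Axiotis and Sviridenko [1, 2] obtained a factor $O(\kappa)$ by adaptive regularization. Recently, Lin et al. [15] ruled out any smaller power of $\kappa$ for polynomial-time algorithms, under a small-set expansion hypothesis. For problems with additional constraints, de Vazelhes et al. [8] gave guarantees with a factor of order $\kappa^2$. Their constraints must preserve supports, which the budget constraint in (1.1) does not.

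NPG methods combine projected gradient steps with the line search of Grippo et al. [11], which compares a trial point with the worst of the last $M+1$ iterates (see [6]). Xu, Lu and Xu [17] applied such a method to (1.1), motivated by reports that nonmonotonicity improves speed and solution quality. Their guarantee is local and does not depend on $M$. This leads to the following question.

> Does nonmonotonicity provably yield better tracking portfolios, and how many assets is a memory of $M$ iterates worth?

In this paper we answer the question in the worst-case sense. The key quantity is
$$\kappa_M:=\kappa+\frac{\kappa-1}{M+2}.$$
We propose a method with memory $M$ that uses one gradient and one projection per iteration. From any starting point, it matches the best portfolio of $s$ assets whenever $r\ge\kappa_Ms$, at a linear rate if the inequality is strict. For $r<\kappa_Ms$ we give a single instance that defeats every projected gradient method with memory $M$, however its coefficients are chosen. We also establish a global guarantee for the NPG method of [17], and show that its best factor lies between $2\kappa-3/2$ and $2\kappa-1$ for every $M$. Thus uphill steps do save assets, but the line search of [11] forfeits the saving.

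Section 2 presents the method and its guarantee. Section 3 proves the matching lower bound and treats methods with line search. Section 4 contains concluding remarks.

## 2 Moving-average projected gradient method

In this section we consider the problem
$$\min_{x\in\Delta_r^u} f(x), \tag{2.1}$$
where $f$ is a convex quadratic function with Hessian $H$. For (1.1) one has $H=2R^\top R/T$.

We fix integers $1\le s\le r\le n$ and $M\ge0$, and a cap $u\in[1/s,1]$. We put
$$p=M+2,\qquad f_s^*=\min_{z\in\Delta^u_s}f(z).$$
We assume that there are constants $L\ge\mu>0$ such that, for every $d$ with $\sum_i d_i=0$,
$$d^\top Hd\le L\|d\|^2\ \text{ if }\|d\|_0\le 2r,\qquad d^\top Hd\ge\mu\|d\|^2\ \text{ if }\|d\|_0\le pr+s, \tag{2.2}$$
and we set $\kappa=L/\mu$. Condition (2.2) can hold when $T<n$. If $H$ is positive definite, its extreme eigenvalues serve for all $M$.

The norm $\|\cdot\|$ is Euclidean. For an index set $I$, we write $\mathbf 1_I$ for its indicator vector and $x(I)=\sum_{i\in I}x_i$.

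**Moving-average projected gradient (MAPG) method for (2.1)**

Let
$$\bar L=\frac{L+\mu}{2}+\frac{L-\mu}{2p},\qquad \omega_j=\frac{2(p-j)}{p(p-1)},\quad j=1,\dots,p-1 .$$
Take any $x^0\in\Delta_r^u$, put $x^{-M}=\dots=x^{-1}=x^0$, and set $k=0$.

1) Compute $w^k=\sum_{j=1}^{p-1}\omega_j\,x^{k+1-j}$ and $a^k=w^k-\nabla f(w^k)/\bar L$.

2) Compute $x^{k+1}\in\operatorname{Arg\,min}\{\|x-a^k\|:x\in\Delta_r^u\}$, and record the best iterate found so far.

3) Increase $k$ by one and return to step 1).

**end**

**Remark 1.**

(i) Step 2) has a closed-form solution [17, Theorem 2.3]. No descent test is made, so $f(x^k)$ may increase and the iterates need not converge.

(ii) For $M=0$, this is the projected gradient method with constant stepsize $4/(3L+\mu)$.

(iii) The weights $\omega_j$ sum to one, and $1+(p-1)\sum_j\omega_j\cos j\theta$ is the Fejér kernel. Weights of Fejér type have been used to stabilize discrete dynamical systems by delayed feedback [9]. Our proof is a dissipativity argument in the spirit of [14].

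We first bound the extent to which the projection onto $\Delta_r^u$ violates the variational inequality of a convex projection. The best constant in an inequality of the form (2.3) below is called the *relative concavity* in [16]. It is shown there to be $\frac12\sqrt{s/r}$ for hard thresholding. The constraints of (1.1) make it smaller.

**Lemma 2.1.** *Let $a\in\mathbb R^n$, and let $x$ be any nearest point to $a$ in $\Delta_r^u$. Then the support of $x$ lies in an index set of $r$ largest entries of $a$. Moreover,*
$$\langle a-x,z-x\rangle\le\frac{s}{r+s}\,\|z-x\|^2\qquad\forall z\in\Delta^u_s, \tag{2.3}$$
$$\langle a-x,z-x\rangle\le\frac1r\qquad\forall z\in\Delta^u_n. \tag{2.4}$$

*Proof.* Let $S$ be the support of $x$. Exchanging two entries of $x$ preserves feasibility, so $a_i\ge a_j$ for all $i\in S$ and $j\notin S$. This proves the first claim.

Choose $i_0\in S$ with the smallest $a_i$. The optimality conditions of the convex problem on $S$ give a number $\lambda$ such that
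$$x_i=\min\{a_i+\lambda,u\}\qquad\forall i\in S.$$
If all these entries equal $u$, we may take $\lambda=u-a_{i_0}$. Hence in every case
$$t:=\min_{i\in S}x_i=x_{i_0}=a_{i_0}+\lambda .$$

Let $z\in\Delta_n^u$. For $i\in S$ we have $(a_i+\lambda-x_i)(z_i-x_i)\le0$, since the first factor is nonnegative and vanishes unless $x_i=u$. As the entries of $z-x$ sum to zero,
$$\langle a-x,z-x\rangle\le\sum_{j\notin S}(a_j+\lambda)z_j. \tag{2.5}$$

If $|S|<r$, a small weight can be moved from $i_0$ to any $j\notin S$. Optimality then gives $a_j\le a_{i_0}-x_{i_0}=-\lambda$. So the right-hand side of (2.5) is nonpositive, and both inequalities hold.

Suppose now that $|S|=r$, so that $t\le1/r$. Put $m=1-z(S)$. Since $a_j+\lambda\le t$ for $j\notin S$, (2.5) yields
$$\langle a-x,z-x\rangle\le tm,$$
and (2.4) follows.

To prove (2.3), let $z$ be supported on a set $J$ with $|J|=s$, and define
$$n_1=|J\setminus S|,\qquad n_2=|J\cap S|,\qquad n_3=|S\setminus J|.$$
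Then $n_1+n_2=s$ and $n_2+n_3=r$. We distinguish three cases.

Case 1): $n_1=0$. Then $m=0$, and (2.3) holds.

Case 2): $n_2=0$. Then $\|z-x\|^2\ge 1/s+1/r$, so the right-hand side of (2.3) is at least $1/r$.

Case 3): $n_1,n_2\ge1$. Then $n_3\ge n_1\ge 1$. Let $\delta=x(S\setminus J)$, so that $t\le\delta/n_3$. The entries of $z-x$ sum to $m$ on $J\setminus S$, to $\delta-m$ on $J\cap S$, and to $-\delta$ on $S\setminus J$. With $\xi=m-n_1\delta/s$, the Cauchy–Schwarz inequality gives
$$\|z-x\|^2\ge\frac{m^2}{n_1}+\frac{(\delta-m)^2}{n_2}+\frac{\delta^2}{n_3}=\Big(\frac1s+\frac1{n_3}\Big)\delta^2+\frac{s}{n_1n_2}\,\xi^2 .$$
Using $tm\le\delta m/n_3$ and the identity $s^2+sn_3-(r+s)n_1=rn_2$, we obtain
$$\|z-x\|^2-\frac{r+s}{s}\,tm\ \ge\ \frac{rn_2}{s^2n_3}\,\delta^2-\frac{r+s}{sn_3}\,\delta\xi+\frac{s}{n_1n_2}\,\xi^2 .$$
This quadratic form in $(\delta,\xi)$ is nonnegative provided that $(r+s)^2n_1\le4rsn_3$. That condition holds because $r+s\le 2r$ and $sn_3-rn_1=(r-s)n_2\ge0$. ∎

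We can now establish the global guarantee of the MAPG method.

**Theorem 2.1.** *Let $\{x^k\}$ be generated by the MAPG method from any $x^0\in\Delta_r^u$.*

*(1) Suppose that $r\ge\kappa_Ms$, and let*
$$\sigma=\frac{2}{\kappa_M+1}-\frac{2s}{r+s}\ \ge0 .$$
*Then for every $N\ge1$,*
$$\min_{1\le k\le(M+1)N}f(x^k)-f_s^*\ \le\ \frac{L}{\sum_{l=0}^{N-1}(1+\sigma)^l}. \tag{2.6}$$
*In particular, $\inf_kf(x^k)\le f_s^*$.*

*(2) Suppose that only the first inequality in (2.2) is assumed, and that the method is run with $\mu=0$. Then*
$$\liminf_{k\to\infty} f(x^k)\le\min_{z\in\Delta_n^u}f(z)+\Big(1+\frac1{M+2}\Big)\frac{L}{2r}.$$

*Proof.* (1) Let $z\in\Delta_s^u$ attain $f_s^*$, and put $e^k=x^k-z$. Define
$$A=H-\mu I,\qquad B=LI-H,$$
and write $A[d]=d^\top Ad$ and $B[d]=d^\top Bd$. By (2.2), $A$ is positive semidefinite on the span of any $p$ of the vectors $e^k$. Also, $B[e^k]\ge0$ and $B[e^k-e^l]\ge0$ for all $k,l$. The definition of $\bar L$ gives
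$$H-\bar LI=\frac{p-1}{2p}A-\frac{p+1}{2p}B,\qquad \frac{H+\mu I}{2}-\bar LI=-\frac1{2p}A-\frac{p+1}{2p}B. \tag{2.7}$$

Fix $k\ge 0$, and abbreviate
$$e=e^{k+1},\qquad \bar e=w^k-z=\sum_{j=1}^{p-1}\omega_je^{k+1-j}.$$
Since $\nabla f(w^k)=\nabla f(z)+H\bar e$, we have
$$\bar L\langle a^k-x^{k+1},z-x^{k+1}\rangle=\langle\nabla f(z),e\rangle+\bar L\|e\|^2+e^\top(H-\bar LI)\bar e .$$
Moreover, $f(x^{k+1})-f(z)=\langle\nabla f(z),e\rangle+\frac12e^\top He$. Eliminating $\nabla f(z)$ and using (2.7), we arrive at the identity
$$f(x^{k+1})-f(z)=\rho_k-\frac1{2p}\,e^\top A\big(e+(p-1)\bar e\big)-\frac{p+1}{2p}\,e^\top B(e-\bar e), \tag{2.8}$$
where
$$\rho_k=\bar L\langle a^k-x^{k+1},z-x^{k+1}\rangle-\frac\mu2\|e\|^2 .$$

We next bound the last two terms of (2.8) by telescoping differences. Let $h_0^k=0$ and $h^k_i=e^k+\dots+e^{k-i+1}$ for $i\ge1$. Define
$$V_k=\sum_{i=1}^{p-1}A[h_i^k],\qquad U_k=\sum_{j=1}^{p-1}\omega_j\sum_{i=0}^{j-1}B[e^{k-i}].$$
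Observe that $h_{i+1}^{k+1}=e+h_i^k$. The choice of the weights gives $\sum_{i=0}^{p-1}h_i^k=\frac{p(p-1)}2\bar e$. Therefore
$$p\,e^\top A\big(e+(p-1)\bar e\big)=\sum_{i=0}^{p-1}\big(A[h_{i+1}^{k+1}]-A[h_i^k]\big)=V_{k+1}-V_k+A[h_p^{k+1}]\ \ge\ V_{k+1}-V_k .$$
Similarly,
$$2e^\top B(e-\bar e)=\sum_{j=1}^{p-1}\omega_j\big(B[e]-B[e^{k+1-j}]+B[e-e^{k+1-j}]\big)\ \ge\ U_{k+1}-U_k .$$
Set $\Phi_k=\frac1{2p^2}V_k+\frac{p+1}{4p}U_k$. Substituting these two inequalities into (2.8), we obtain
$$f(x^{k+1})-f(z)\le\rho_k+\Phi_k-\Phi_{k+1}. \tag{2.9}$$

We now estimate $\Phi_k$. By the Cauchy–Schwarz inequality, $A[h_i^k]\le i\sum_{l=0}^MA[e^{k-l}]$ for $i\le p-1$. Hence
$$V_k\le\frac{p(p-1)}2\sum_{l=0}^MA[e^{k-l}],\qquad U_k\le\sum_{l=0}^MB[e^{k-l}].$$
Since $A+B=(L-\mu)I$ and $\frac{p+1}{2p}(L-\mu)=\bar L-\mu$, it follows that
$$0\le\Phi_k\le\frac{\bar L}{2}\sum_{l=0}^M\|e^{k-l}\|^2. \tag{2.10}$$
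In particular $\Phi_0\le(M+1)L$, because $\|e^0\|^2\le2$ and $\bar L\le L$.

Next, $\bar L/\mu=(\kappa_M+1)/2$, so (2.3) gives $\rho_k\le-\frac{\sigma\bar L}{2}\|e^{k+1}\|^2$. Let $\varepsilon$ denote the left-hand side of (2.6). Summing (2.9) over $M+1$ consecutive iterations and using (2.10), we find
$$(M+1)\varepsilon\le\Phi_{l(M+1)}-(1+\sigma)\Phi_{(l+1)(M+1)},\qquad l=0,\dots,N-1 .$$
Multiply the $l$th inequality by $(1+\sigma)^l$ and add. The right-hand sides telescope to at most $\Phi_0\le(M+1)L$, which proves (2.6).

(2) Now let $z$ minimize $f$ over $\Delta_n^u$. The derivation of (2.9) used only $A[h_p^{k+1}]\ge0$ and $B[x^{k+1}-x^{k+1-j}]\ge0$. Both remain true, since $A=H$ is positive semidefinite and the difference of two iterates has at most $2r$ nonzero entries. By (2.4),
$$\rho_k\le\frac{\bar L}{r}=\Big(1+\frac1p\Big)\frac{L}{2r}.$$
The sequence $\{\Phi_k\}$ is bounded because the iterates are. Averaging (2.9) over $k$ completes the proof. ∎

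**Remark 2.**

(i) An error of order $1/r$ is classical for greedy methods on the simplex [7]. The point of statement (2) is its constant, which we prove to be sharp in Section 3.

(ii) The proof of statement (1) also applies to sparse least squares without the simplex. Let $s<r$ and $r+s\le n$. Liu and Barber [16, Lemma 4] give an $\ell_q$ thresholding operator whose output $x$ is $r$-sparse and satisfies (2.3) for all $a\in\mathbb R^n$ and all $s$-sparse $z\in\mathbb R^n$. Use this operator in step 2), start from an $r$-sparse $x^0$, and assume (2.2) without the restriction $\sum_id_i=0$. Then (2.6) holds for every $s$-sparse $z$, with $f(z)$ in place of $f_s^*$ and with numerator $L\|x^0-z\|^2/2$. For quadratic objectives, this lowers their factor $2\kappa-1$ to $\kappa_M$.

## 3 Worst-case results

In this section we compare the MAPG method with all other methods of the same memory, and then with the NPG method of [17].

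We say that a sequence $\{x^k\}\subset\Delta_r^u$, extended by $x^k=x^0$ for $k<0$, *has memory $M$* if the following holds for each $k\ge0$. There are real numbers $\alpha_l,\beta_l$ with $\sum_l\beta_l>0$ such that the support of $x^{k+1}$ lies in an index set of $r$ largest entries of
$$a^k=\sum_{l=0}^M\big(\alpha_lx^{k-l}-\beta_l\nabla f(x^{k-l})\big). \tag{3.1}$$
The coefficients may depend arbitrarily on $k$ and on $f$. Ties may be broken in any way, and the weights on the selected support are arbitrary.

By Lemma 2.1, this covers every method that projects a vector of the form (3.1) onto $\Delta_r^u$, with or without reoptimizing on the new support. For example:

- Projected gradient methods have memory $0$ under any stepsize rule, including that of Barzilai and Borwein [3].
- Heavy-ball and Nesterov methods have memory $1$.
- The MAPG method has memory $M$, since $\nabla f$ is affine.

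Both of our examples use the same type of Hessian. Given disjoint index sets $I$ and $J$ with $|J|=s$, let
$$\bar x=\frac{\mathbf 1_I}{|I|},\qquad z=\frac{\mathbf 1_J}{s},\qquad v=z-\bar x,\qquad Hd=Ld-(L-\mu)\frac{\langle v,d\rangle}{\|v\|^2}\,v. \tag{3.2}$$
Then $z\in\Delta_s^u$. The eigenvalues of $H$ are $\mu$ and $L$, so (2.2) holds at every sparsity level. Moreover,
$$\langle v,x-\bar x\rangle=0\qquad\text{for every }x\in\Delta_r^u\text{ supported on }I. \tag{3.3}$$

Up to an additive constant, every quadratic with Hessian $H$ is an objective of the form (1.1). Indeed, take $T=n$, $R=(nH/2)^{1/2}$ and $y=Rb$, where $b$ is its unconstrained minimizer. The examples combine two known ideas: a trap with low curvature toward the competitor, as in [16], and decoy coordinates, as in [10, 1].

### 3.1 Results on methods with memory

We show that neither statement of Theorem 2.1 can be improved.

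**Theorem 3.1.** *Let $n=pr+s$ and $I=\{1,\dots,pr\}$. Consider all sequences with memory $M$ whose starting point is supported on $I$.*

*(1) Suppose that $r<\kappa_Ms$. There is an instance of (1.1), with the eigenvalues of $H$ in $[\mu,L]$, on which every such sequence satisfies*
$$f(x^k)-f_s^*\ \ge\ \frac{M+1}{M+3}\cdot\frac{\mu(\kappa_Ms-r)}{2rs}\ >0\qquad\forall k .$$
*In this instance the index is itself a long-only portfolio of the $n$ assets.*

*(2) For every $\varepsilon>0$, there is an instance of (1.1), with the eigenvalues of $H$ in $(0,L]$, on which every such sequence satisfies*
$$f(x^k)-\min_{z\in\Delta_n^u}f(z)\ \ge\ \Big(1+\frac1{M+2}\Big)\frac L{2r}-\varepsilon\qquad\forall k .$$

*Proof.* Let $J$ be the complement of $I$, and use (3.2). Then $\|v\|^2=1/s+1/(pr)$. For a parameter $t$, put
$$b=\bar x+tv,\qquad f(x)=\tfrac12(x-b)^\top H(x-b),\qquad \eta=\frac L{pr}-t\mu\|v\|^2 ,$$
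and suppose that $\eta>0$.

Let $x\in\Delta_r^u$ be supported on $I$. By (3.3),
$$\nabla f(x)=L(x-\bar x)-t\mu v,\qquad f(x)=\frac L2\|x-\bar x\|^2+\frac\mu2t^2\|v\|^2 .$$
The first formula implies that
$$\nabla_jf(x)-\nabla_if(x)=\eta\qquad\text{whenever }j\in J,\ i\in I,\ x_i=0. \tag{3.4}$$
In addition, $\|x-\bar x\|^2\ge\frac1r-\frac1{pr}$ and $f(z)=\frac\mu2(1-t)^2\|v\|^2$. The second formula therefore gives
$$f(x)-f(z)\ge\frac{(p+1)L}{2pr}-\frac\mu2\|v\|^2-\eta. \tag{3.5}$$

We claim that all iterates are supported on $I$. Suppose that this holds up to $x^k$. The portfolios $x^{k-M},\dots,x^k$ together hold at most $(p-1)r$ assets. Hence at least $r$ indices $i\in I$ occur in none of them. For each such $i$ and each $j\in J$, (3.1) and (3.4) yield
$$a_i^k-a_j^k=\eta\sum_l\beta_l>0 .$$
So no index of $J$ is among the $r$ largest entries of $a^k$, and the claim follows by induction. Consequently, (3.5) holds at every iterate.

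(1) Take $t=1/(p+1)$. Then $b\in\Delta_n^u$, and the relation $p\kappa_M=(p+1)\kappa-1$ gives
$$\eta=\frac{\mu(\kappa_Ms-r)}{(p+1)rs}>0 .$$
The right-hand side of (3.5) equals $(p-1)\eta/2$, which is the stated bound.

(2) For any positive $\mu\le L$ and $\eta$, one can choose $t$ to produce that value of $\eta$. It remains to take $\mu$ and $\eta$ small enough in (3.5). ∎

### 3.2 Results on methods with line search

We recall the NPG method of [17]. At iteration $k$ it takes a trial value $L_k=L_k^0\in[L_{\min},L_{\max}]$, and lets $x^{k+1}$ be a projection of $x^k-\nabla f(x^k)/L_k$ onto $\Delta_r^u$. It multiplies $L_k$ by $\tau>1$ and recomputes $x^{k+1}$ until
$$f(x^{k+1})\le\max_{[k-M]_+\le i\le k}f(x^i)-\frac c2\|x^{k+1}-x^k\|^2, \tag{3.6}$$
where $c>0$. By [17, Theorem 2.2(1)], the sequence $\{f(x^k)\}$ converges and $\|x^{k+1}-x^k\|\to0$. We first derive a global guarantee for this method.

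**Theorem 3.2.** *Let $\{x^k\}$ be generated by the NPG method, and let $\hat L$ be the lower limit of the accepted values $L_k$. If $r\ge(2\hat L/\mu-1)s$, then $\lim_kf(x^k)\le f_s^*$. In particular, this conclusion holds if $r>(2\kappa-1)s$, $L_k^0=L+c$ for all $k$, and $c$ is small enough.*

*Proof.* Comparing a trial point $x^{k+1}$ with $x^k$ in the projection problem and using (2.2), we get
$$f(x^{k+1})\le f(x^k)-\frac{L_k-L}2\|x^{k+1}-x^k\|^2 .$$
Hence every trial value $L_k\ge L+c$ is accepted. It follows that $\hat L$ is finite, and that $\hat L=L+c$ when $L_k^0=L+c$ for all $k$.

Pass to a subsequence along which $L_k\to\hat L$ and $x^k\to x^*\in\Delta_r^u$. Then $x^{k+1}\to x^*$ as well. For $z\in\Delta_s^u$, inequality (2.3) reads
$$\langle\nabla f(x^k)+L_k(x^{k+1}-x^k),\,x^{k+1}-z\rangle\le\frac{sL_k}{r+s}\|x^{k+1}-z\|^2 .$$
Taking limits and using the assumption on $r$, we obtain $\langle\nabla f(x^*),x^*-z\rangle\le\frac\mu2\|x^*-z\|^2$. By (2.2),
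$$f(x^*)-f(z)=\langle\nabla f(x^*),x^*-z\rangle-\tfrac12(x^*-z)^\top H(x^*-z)\le0 .$$
Since $f(x^k)\to f(x^*)$, the conclusion follows. ∎

The Barzilai–Borwein trial values used in [17] are safeguarded Rayleigh quotients of $H$ along differences of iterates. If $L_{\min}\le L$, they are at most $L$, so Theorem 3.2 applies with $\hat L\le\tau(L+c)$.

For every $M$, test (3.6) forces $f(x^k)\le f(x^0)$. We next show that this property alone makes the leading term $2\kappa$ unavoidable. Define
$$\kappa_{\rm ls}=\kappa-1+\sqrt{\kappa^2-\kappa+1},$$
and note that $\kappa_{\rm ls}>2\kappa-3/2$.

**Theorem 3.3.** *Suppose that $r<\kappa_{\rm ls}s$, and let $n=2r+s$. There exist an instance of (1.1) with the eigenvalues of $H$ in $[\mu,L]$, a nonempty relatively open set $\mathcal O\subset\Delta_r^u$, and $\varepsilon>0$ with the following property. If a sequence has memory $M$ for some $M$, starts in $\mathcal O$, and satisfies $f(x^k)\le f(x^0)$ for all $k$, then $f(x^k)\ge f_s^*+\varepsilon$ for all $k$.*

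*Proof.* Partition the assets into sets $I$, $D$ and $J$ of sizes $r$, $r$ and $s$, and use (3.2). Put $q=1+r/s$, so that $\|v\|^2=q/r$.

The roots of $q^2-2\kappa q+\kappa-1$ are $\kappa\pm\sqrt{\kappa^2-\kappa+1}$, and the smaller one is below $1/2$. Since $2\le q<\kappa_{\rm ls}+1$, this polynomial is negative at $q$. We can therefore choose $\theta_1$ and $\theta_2$ such that
$$\frac{\mu q}{2}<\theta_1<\theta_2<L-\frac{L-\mu}{2q}.$$
Define
$$f(x)=\tfrac12(x-\bar x)^\top H(x-\bar x)-\frac{\theta_1}{r}x(J)-\frac{\theta_2}{r}x(D).$$
Then $f_s^*\le f(z)=-\varepsilon$, where $\varepsilon=(\theta_1-\mu q/2)/r>0$.

Let $x\in\Delta_r^u$ satisfy $x(J)=0$, and put $m=x(D)\in[0,1]$. Then
$$\langle v,x-\bar x\rangle=\frac mr,\qquad \|x-\bar x\|^2=\|x\|^2-\frac1r+\frac{2m}r\ge\frac{2m}r .$$
With $\eta=L-\frac{L-\mu}{2q}-\theta_2>0$, and using $m^2\le m$, we obtain
$$f(x)=\frac L2\|x-\bar x\|^2-\frac{(L-\mu)m^2}{2qr}-\frac{\theta_2m}r\ \ge\ \frac\eta2\|x-\bar x\|^2. \tag{3.7}$$
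Let
$$\mathcal O=\Big\{x\in\Delta_r^u:\ x_i>0\ \ \forall i\in I,\quad f(x)<\frac{\eta}{2r^2}\Big\}.$$
This set is relatively open and contains $\bar x$. All its points have support $I$.

Suppose that $x^0,\dots,x^k\in\mathcal O$. By (3.3), the gradient at each of these points equals $-\theta_2/r$ on $D$ and $-\theta_1/r$ on $J$. Hence each of the $r$ entries of $a^k$ on $D$ strictly exceeds every entry on $J$, and so $x^{k+1}(J)=0$. Now (3.7) and $f(x^{k+1})\le f(x^0)$ imply that $\|x^{k+1}-\bar x\|<1/r$. Thus $x^{k+1}$ is positive on $I$ and belongs to $\mathcal O$.

By induction, the whole sequence stays in $\mathcal O$. It then follows from (3.7) that $f(x^k)\ge0\ge f_s^*+\varepsilon$ for all $k$. ∎

Table 1 collects these results. The values $M=3$ and $M=5$ are those used in the line search of [17].

**Table 1.** The number of assets needed to match the best portfolio of $s$ assets in the worst case.

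| Class of methods | Threshold for $r/s$ | Least $r$ for $\kappa=5$, $s=10$ |
|---|---|---|
| NPG with test (3.6), any $M$, best parameters | between $\kappa_{\rm ls}$ and $2\kappa-1$ | between 86 and 91 |
| Memory $0$ | $(3\kappa-1)/2$ | 70 |
| Memory $3$ | $(6\kappa-1)/5$ | 58 |
| Memory $5$ | $(8\kappa-1)/7$ | 56 |

We draw three conclusions.

(i) Uphill steps have a provable value. Indeed, $\kappa_M\le\kappa_0<\kappa_{\rm ls}$ for every $\kappa>1$, where the last inequality is equivalent to $3(\kappa-1)^2>0$.

(ii) Memory that enters only through test (3.6) lowers the threshold by less than $s/2$ assets, for any stepsize rule and any $\kappa$.

(iii) The same memory, used in a moving average, lowers the threshold from $(2\kappa-1)s$ by $\frac{M+1}{M+2}(\kappa-1)s$ assets. No method with memory $M$ saves more.

## 4 Concluding remarks

In this paper we determined how many assets a projected gradient method with memory $M$ needs in order to match the best tracking portfolio of $s$ assets. The threshold is exactly $\big(\kappa+\frac{\kappa-1}{M+2}\big)s$ for every cap $u\ge1/s$, and the MAPG method attains it. We also proved a global guarantee for the NPG method of [17], and showed that its line search keeps the threshold near $2\kappa s$.

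These are worst-case statements about the in-sample tracking error, and we have not tested the MAPG method on market data. The lower bounds concern sequences of the form (3.1), rather than all algorithms. Two questions remain open. The first is the exact threshold for methods with line search, which we located only to within $s/2$ assets. The second is the threshold for smooth convex objectives that are not quadratic, where identity (2.8) is no longer available.
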